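\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DCD}{\mathrm{DCD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Shattering Cost: The Sample Complexity of\\Learning with Delayed and Censored Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic PAC learning when a label is seen only if it
arrives within a window. Gaikwad bounded the sample complexity on one
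family of instances, up to logarithms and with a posterior oracle, and
conjectured that his Delay Complexity Dimension (DCD) gives an
achievable rate beyond that family. We give oracle-free bounds for
every class and every known delay channel. They use the
\emph{shattering cost} $V$, the largest sum of inverse arrival
probabilities over a shattered set. At constant confidence and VC
dimension $d$, the sample complexity is $\Omega(V/\eps^2)$ and
$O(V\log(2d)/\eps^2)$, and both ends are attained. For proper learners
we determine the minimax excess risk of every class and channel up to
absolute constants. We also settle the conjecture. It is false if the
delay may depend on the features. If the delay depends only on the
label, it is true but not sharp: at coverage $q$ and information rate
$\eta\ge q$, the complexity at small $\eps$ is
$\Theta(qd/(\eta^2\eps^2))$, a factor $\eta/q$ below the DCD rate.
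Under an identifiability condition, not knowing such a channel costs
only an additive term free of $d$, which we also show is necessary.
\end{abstract}

\section{Introduction}

A label that has not arrived by training time is missing, and whether
it is missing may depend on both the features and the label.
Gaikwad~\cite{gaikwad} measured the resulting loss by the fraction
$\eta(W)$ of the label entropy that survives a window $W$, and defined
$\DCD=d/\eta(W)$. He constructed instances with nearly balanced labels
that require $\Omega(\DCD/\eps^2)$ samples. His upper bound is
$\tilde O(d/(q(W)\eps^2))$, where $q(W)$ is the probability of seeing
a label, and it assumes an oracle for the posterior of the label. The
two expressions agree on those instances. He left open the regime
$\eta(W)\gg q(W)$, the agnostic rate, and the cost of estimating the
channel.

This paper asks: \emph{given an arbitrary class and an arbitrary delay
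channel, what determines the sample complexity?} An average such as
$q(W)$ or $\eta(W)$ cannot do so, because it does not record whether
the class is rich where labels are slow. We therefore charge each point
the number of draws needed to learn about its label, and ask for the
most expensive shattered set.

\textbf{Contributions.}
\begin{enumerate}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item \textbf{Every class and channel.} The shattering cost determines
the agnostic sample complexity within a factor $O(\log 2d)$, with the
exact dependence on accuracy and confidence
(Theorems~\ref{thm:lb} and~\ref{thm:ub}). The factor is constant for
linear classifiers under any channel, and for any class when the delay
depends only on the label.
\item \textbf{Sharpness.} The logarithm is necessary for some classes
(Theorem~\ref{thm:log}). A Rademacher average with a cost budget gives
the minimax rate of proper learning up to absolute constants, for every
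class and channel (Theorem~\ref{thm:proper}).
\item \textbf{The DCD conjecture.} For delays that depend only on the
label, the complexity in the open regime is
$\Theta(q(d+\log(1/\delta))/(\eta\eps)^2)$
(Theorem~\ref{thm:dcd}). For general delays, no function of $d$,
$q(W)$ and $\eta(W)$ bounds it (Proposition~\ref{prop:false}).
\item \textbf{Unknown channels.} We give matching bounds when the two
arrival probabilities must be estimated from the censored sample
(Theorem~\ref{thm:unknown}).
\end{enumerate}

\subsection{Related Work}

\textbf{Positive-unlabeled learning.}
If negative labels never arrive, the model is positive-unlabeled
learning. Our pseudo-label is the unbiased estimator from that
literature~\cite{elkan,bekker}, applied to whichever label is faster.
The closest bounds are those of Coudray et al.~\cite{coudray}. When the
Bayes classifier is in the class and all propensities are at least
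$e_m$, they obtain expected excess risk $O(\sqrt{d/(ne_m)})$. They
prove a matching lower bound if the class shatters $d$ points with
propensities arbitrarily near $e_m$. In the notation below, this is the
rate $dv_1/\eps^2$ under the condition $v_d=v_1$, and that case of
Theorems~\ref{thm:lb} and~\ref{thm:ub} is essentially theirs. We remove
the condition and replace $dv_1$ by $v_1+\dots+v_d$, which can be
smaller by a factor of order $d$.

\textbf{Agnostic learning.}
Theorem~\ref{thm:dcd} uses the optimal agnostic learner of Mathiasen,
Qian and Zhivotovskiy~\cite{mqz}, through rejection sampling in the
style of Zadrozny et al.~\cite{zadrozny}. Lemma~\ref{lem:cube} is a
weighted form of Assouad's method~\cite{tsybakov}. The use of random
labels to bound regret below by a Rademacher average is familiar from
transductive learning~\cite{dughmi}.

\textbf{Estimating the missingness mechanism.}
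Moment equations that use the features as an instrument are standard
for nonignorable nonresponse~\cite{wang}. Sportisse et
al.~\cite{sportisse} estimate label-dependent mechanisms in
semi-supervised learning. Theorem~\ref{thm:unknown} selects the
instrument from the hypothesis class and determines the resulting
sample complexity.

\section{Setup and the Shattering Cost}

\textbf{Data and observation model.}
We use the model of~\cite{gaikwad}. An example has features $X\in\cX$,
a label $Y\in\{0,1\}$ and a delay $D$. With $A=\one\{D\le W\}$, the
learner receives $n$ independent copies of $Z=(X,A,YA)$. The
\emph{channel} is the pair of functions
\[
a_y(x)=\Prob(A=1\mid X=x,Y=y),\qquad y\in\{0,1\}.
\]
It is \emph{feature-independent} if both are constant. The class
$\cH\subseteq\{0,1\}^{\cX}$ has VC dimension $1\le d<\infty$, and
$R(h)=\Prob(h(X)\ne Y)$. As in~\cite{mqz}, we assume the usual
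measurability conditions and that $\min_{\cH}R$ is attained.

A learner is $(\eps,\delta)$-PAC if its excess risk
$R(\hat h)-\min_{\cH}R$ exceeds $\eps$ with probability at most
$\delta$. It may be randomized, and it is \emph{proper} if always
$\hat h\in\cH$. Let $n^*(\eps,\delta)$ be the least $n$ at which some
learner, proper or not, is $(\eps,\delta)$-PAC for every law of
$(X,Y)$. Until Section~\ref{sec:unknown} the channel is fixed and
known. The lower-bound construction of~\cite{gaikwad} also holds it
fixed.

Throughout, $0<\eps\le1$, $0<\delta\le10^{-3}$ and
$\ell=\ln(1/\delta)$. We write $c,C$ for positive absolute constants,
$\sigma_i$ for independent uniform signs, and $P_nf$ and $Pf$ for
sample and population means.

\textbf{Key quantities.}
Put $p(x)=\Prob(Y=1\mid X=x)$ and $q(W)=\Prob(A=1)$. When
$H(Y\mid X)>0$, put $\eta(W)=I(Z;Y\mid X)/H(Y\mid X)$. The \emph{fast
label} $y^+(x)$ is a maximizer of $a_y(x)$ over $y$. Define
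\begin{gather*}
a(x)=\max\{a_0(x),a_1(x)\},\qquad w(x)=1/a(x),\\
F=\one\{A=1,\ Y=y^+(X)\}.
\end{gather*}
We call $w(x)$ the \emph{cost} of $x$, and $w(S)=\sum_{x\in S}w(x)$
the cost of a set. Let $\cX_0$ be the set of points at which two
members of $\cH$ disagree.

\begin{definition}[Shattering cost]
The shattering cost is
\[
V=\sup\{w(S): S\text{ is shattered by }\cH\}.
\]
For $1\le j\le d$, let $v_j$ be the supremum of $\min_{x\in S}w(x)$
over shattered sets of size $j$, and let $\bar V=v_1+\dots+v_d$.
\end{definition}

Thus $v_1\ge\dots\ge v_d$ and $v_1=\sup_{\cX_0}w$. We assume
$v_1<\infty$. The proof of Theorem~\ref{thm:lb} shows that learning is
impossible otherwise.

\begin{proposition}[Comparison and special cases]
\label{prop:cases}
(i) $V\le\bar V\le(1+\ln d)V$.
(ii) If $a(x)\equiv a$, then $V=\bar V=d/a$.
(iii) If $\cH=\{\one\{f>0\}:f\in\mathcal F\}$ for a finite-dimensional
vector space $\mathcal F$ of real functions, then $V=\bar V$ for every
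channel.
\end{proposition}

\begin{proof}
The $j$th largest cost in a shattered set is at most $v_j$, so
$V\le\bar V$. Also $jv_j\le V$, which completes (i). Part (ii) is
immediate. In (iii), a set is shattered exactly when its evaluation
functionals on $\mathcal F$ are linearly independent. Given $t_j<v_j$,
choose shattered sets $S_j$ of size $j$ with all costs above $t_j$. For
$j=1,\dots,d$, pick a point of $S_j$ whose functional is outside the
span of the $j-1$ already picked. These points form a shattered set of
cost above $\sum_jt_j$.
\end{proof}

The next lemma explains why only the faster label enters the cost.

\begin{lemma}[Comparison with erasures]
\label{lem:erase}
Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$.
(i) $Z$ can be generated as a function of
$Z^+=(X,U,Y\one\{U\le a(X)\})$.
(ii) Suppose two laws of $(X,Y)$ differ only at an atom $x$ of mass
$m$, where $p(x)=(1\pm\Delta)/2$ and $0\le\Delta\le\frac12$. Then the
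KL divergence between their laws of $Z$ is at most $3m\,a(x)\Delta^2$.
(iii) $I(Z;Y\mid X=x)\le a(x)H(Y\mid X=x)$. If
$p(x)\in[\frac14,\frac34]$, the left side is at least a quarter of the
right side.
\end{lemma}

\begin{proof}
Realize $A$ as $\one\{U\le a_Y(X)\}$. If $U>a(X)$ then $A=0$, and
otherwise $Z^+$ contains $Y$. This proves (i). Data processing gives
the upper bound in (iii). It also bounds the divergence in (ii) by
$m\,a(x)\Delta\ln\frac{1+\Delta}{1-\Delta}\le3m\,a(x)\Delta^2$.

Finally, let $t=\Prob(Y=y^+(x)\mid X=x)$. Mutual information is the
expected divergence of the posterior from the prior. The outcome $F=1$
alone contributes $a(x)t\ln(1/t)$, and $t\ln(1/t)\ge(\ln2)/4$ on
$[\frac14,\frac34]$.
\end{proof}

\section{Main Results}

Section~\ref{sec:bounds} proves the general bounds, and
Section~\ref{sec:sharp} examines the gap between them.
Section~\ref{sec:dcd} resolves the DCD conjecture, and
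Section~\ref{sec:unknown} treats unknown channels.

\subsection{Bounds for Every Class and Channel}
\label{sec:bounds}

\begin{theorem}[Lower bound]
\label{thm:lb}
For every class, every channel and $\eps\le1/64$,
\[
n^*(\eps,\delta)\ge c\,\frac{V+v_1\ln(1/\delta)}{\eps^2}.
\]
\end{theorem}

We prove the first term under a weaker condition than shattering, for
later use. Call a finite set $S$ of finite cost \emph{half-shattered}
if
\[
\E_\sigma\max_{h\in\cH}\sum_{x\in S}\sigma_xw(x)(2h(x)-1)
\ge\tfrac12w(S).
\]

\begin{lemma}[Weighted hypercube]
\label{lem:cube}
If $S$ is half-shattered and $\eps\le1/64$, then
$n^*(\eps,\delta)\ge c\,w(S)/\eps^2$.
\end{lemma}

\begin{proof}
Give $x\in S$ mass $m_x=w(x)/w(S)$, and let
$p(x)=(1+\Delta\sigma_x)/2$ with $\Delta=32\eps$. Every classifier has
\[
R(h)=\tfrac12-\tfrac\Delta2\sum_xm_x\sigma_x(2h(x)-1).
\]
By Lemma~\ref{lem:erase}, flipping one sign changes the law of $Z$ by
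at most $3\Delta^2/w(S)$ in KL divergence. Suppose
$n\le w(S)/(24\Delta^2)$. By Pinsker's inequality the two sample laws
are within $\frac14$ in total variation, so
$\E[\sigma_x(2\hat h(x)-1)]\le\frac14$ for each $x$. The excess risk,
averaged over $\sigma$ and the sample, is therefore at least
$\frac\Delta2(\frac12-\frac14)=4\eps$. But the excess risk never
exceeds $\Delta$, so for a PAC learner this average is at most
$\eps+\delta\Delta<2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Shattered sets are half-shattered, which gives the term $V$. For the
other term, suppose no classifier has excess risk at most $\eps$ under
both $P$ and $P'$. By the Bretagnolle--Huber
inequality~\cite{tsybakov}, a learner that is PAC for both satisfies
$2\delta\ge\frac12\exp(-n\KL(P_Z\|P'_Z))$. Hence
\begin{equation}
n\,\KL(P_Z\|P'_Z)\ge\ell/2.
\label{eq:bh}
\end{equation}
Put all mass on $x\in\cX_0$ and take $p(x)=\frac12\pm\eps$. The wrong
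prediction has excess risk $2\eps$, and the divergence is at most
$12a(x)\eps^2$. Thus $n\ge w(x)\ell/(24\eps^2)$. Take the supremum over
$x$.
\end{proof}

\begin{remark}[Dilution]
\label{rem:dilute}
Let $S$ and $S'$ be disjoint with $S\cup S'$ shattered. Mix each of the
instances above on $S$, with weight $\lambda$, with one fixed law on
$S'\times\{0,1\}$. Every divergence is multiplied by $\lambda$. The
excess risk is at least $\lambda$ times the excess risk conditional on
$S$. The same proofs, with $\lambda n$ and $\eps/\lambda$ in place of
$n$ and $\eps$, give
\[
n\ge c\lambda\,\bigl(w(S)+\ell\max\nolimits_Sw\bigr)/\eps^2
\qquad(\eps\le\lambda/64).
\]
All these instances have $p\in[\frac14,\frac34]$ on $S$.
\end{remark}

For the upper bound, define the observable pseudo-label
\[
T=(2y^+(X)-1)\,(2Fw(X)-1)
\]
on $\cX_0$, and $T=0$ elsewhere. Then
$\E[T\mid X]=2p(X)-1$ on $\cX_0$. \emph{Fast-label ERM} returns a
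maximizer of $P_n[Th]$ over $h\in\cH$.

Its error is governed by a Rademacher average with a budget. For a list
$x_1,\dots,x_k$ in $\cX_0$, with repetitions allowed, call
$\sum_iw(x_i)$ its \emph{cost} and
\[
\E_\sigma\max_{h\in\cH}\sum_i\sigma_iw(x_i)h(x_i)
\]
its \emph{value}. Let $\Phi(n)$ be the supremum of the values of lists
of cost at most $n$, and put
\[
\rho_n=\frac{\Phi(n)}n+\sqrt{\frac{v_1\ell}n}.
\]

\begin{theorem}[Upper bound without an oracle]
\label{thm:ub}
For every class, channel and distribution, and $n\ge v_1\ell$,
fast-label ERM has excess risk at most
$C\rho_n\le C'\sqrt{(\bar V+v_1\ell)/n}$ with probability at least
$1-\delta$. Hence
\[
n^*(\eps,\delta)\le C\,\frac{\bar V+v_1\ell}{\eps^2}
\le C\,\frac{(1+\ln d)V+v_1\ell}{\eps^2}.
\]
\end{theorem}

\begin{lemma}[Budgeted averages]
\label{lem:phi}
Let $n\ge v_1$. (i) A random list with expected cost at most $n$ has
expected value at most $3\Phi(n)$. (ii) $\Phi(n)\le C\sqrt{\bar Vn}$.
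\end{lemma}

\begin{proof}
(i) Split a list of cost $B$ into singletons, and repeatedly merge two
parts of cost at most $n/2$. This ends with at most $1+2B/n$ parts,
each of cost at most $n$. Value is subadditive, so the list has value
at most $(1+2B/n)\Phi(n)$. Take expectations.

(ii) In a list of cost at most $n$, let $n_k$ entries have cost in
$[2^k,2^{k+1})$, for $k\ge0$. On these entries $\cH$ has VC dimension
at most $d_k=|\{j:v_j\ge2^k\}|$. Their unweighted Rademacher sum has
expected maximum at most $C\sqrt{d_kn_k}$ by the classical VC
bound~\cite{blm}. By the contraction principle, their value is at most
$C2^{k+1}\sqrt{d_kn_k}$. Now $\sum_k2^kn_k\le n$ and
\[
\sum_k2^kd_k=\sum_{j=1}^d\ \sum_{k:\,2^k\le v_j}2^k\le2\bar V.
\]
Summing over $k$ and applying Cauchy--Schwarz proves (ii).
\end{proof}

\begin{lemma}[Uniform deviations]
\label{lem:dev}
Let $s:\cX\to\{-1,1\}$, and let $G\in\{0,1\}$ satisfy
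$\Prob(G=1\mid X)\le a(X)$. Let $\xi$ be either $s(X)Gw(X)$ or $s(X)$
on $\cX_0$, and $0$ elsewhere. For $n\ge v_1\ell$, with probability at
least $1-\delta$,
\[
\sup_{h,h'\in\cH}(P_n-P)[\xi(h-h')]\le C\rho_n.
\]
\end{lemma}

\begin{proof}
Call the supremum $\Gamma$. Symmetrization gives
\[
\E\Gamma\le\frac4n\,\E\max_h\sum_i\sigma_i\xi_ih(X_i).
\]
For the first choice of $\xi$, the last expectation is the expected
value of the list of those $X_i\in\cX_0$ with $G_i=1$. This list has
expected cost at most $n$, so $\E\Gamma\le12\Phi(n)/n$. The second
choice is the conditional mean of the first for an auxiliary coin with
$\Prob(G=1\mid X)=a(X)$. Jensen's inequality gives it the same bound.

Each function $\xi(h-h')$ is bounded in absolute value by $v_1$ and has
second moment at most $v_1$. Bousquet's inequality~\cite{blm} therefore
gives
$\Gamma\le2\E\Gamma+C(\sqrt{v_1\ell/n}+v_1\ell/n)$ with probability at
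least $1-\delta$. Finally, $v_1\ell/n\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $h^*$ minimize $R$. Since $P_n[T(\hat h-h^*)]\ge0$,
\[
R(\hat h)-R(h^*)=P[T(h^*-\hat h)]\le(P_n-P)[T(\hat h-h^*)].
\]
Apply Lemma~\ref{lem:dev} to each of the two terms of $T$, and then
Lemma~\ref{lem:phi}(ii). Here and below, a union bound over a fixed
number of events changes only $C$.
\end{proof}

In cases (ii) and (iii) of Proposition~\ref{prop:cases} we conclude
that $n^*=\Theta((V+v_1\ell)/\eps^2)$. For example, take linear
classifiers on $d$ one-hot features, where one category has cost $d$
and the others have cost $1$. Then $V=2d-1$, whereas the
smallest-propensity bound uses $dv_1=d^2$.

\begin{remark}[The posterior oracle]
The oracle of~\cite{gaikwad} supplies $\hat Y=\E[Y\mid X,A]$. The
pseudo-label $2\hat Y-1$ lies in $[-1,1]$ and has conditional mean
$2p(X)-1$. By the classical VC bound, ERM with it needs only
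$O((d+\ell)/\eps^2)$ samples under any channel. Lower bounds for
censored data thus do not apply to oracle learners, and we read the
DCD conjecture as a statement about learners without the oracle.
\end{remark}

\subsection{The Logarithm and the Exact Proper Rate}
\label{sec:sharp}

Without censoring, shattered sets determine the agnostic rate up to a
constant. One might expect the same here, so that the logarithm in
Theorem~\ref{thm:ub} could be removed. It cannot, even for improper
learners and delays that carry no information about the label.

\begin{theorem}[The logarithm is necessary]
\label{thm:log}
For every $d\ge128$ there are a finite class of VC dimension $d$ and a
channel with $a_0=a_1$ such that, for all $\eps\le1/64$,
\[
n^*(\eps,\delta)\ge c\,V\ln d/\eps^2 .
\]
\end{theorem}

The domain will have about $\ln d$ levels of equal total cost. The
whole domain will be half-shattered, while no shattered set costs more
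than two levels. The second property comes from the usual counting
argument for random dispersers~\cite{sipser}.

\begin{proof}
Let $K$ be the largest integer with $2K64^K\le d$, and put $M=K64^K$.
Take disjoint sets $L_1,\dots,L_K$ with $|L_k|=K64^k$, and set
$a_0=a_1=64^{k-K}$ on $L_k$. Each level has cost $M$. Write
$L_{\le j}=L_1\cup\dots\cup L_j$, so that $|L_{\le j}|\le2|L_j|$.

For each $j<k$ and each pattern $u\in\{0,1\}^{L_{\le j}}$, draw a set
$B_{j,k}(u)\subseteq L_k$ containing each point with probability
$4^{-(k-j)}$. All choices are independent. Let $\cH$ consist of the
functions $h:L_{\le K}\to\{0,1\}$ such that
\[
h=0\ \text{ on }\ B_{j,k}(h|_{L_{\le j}})\quad\text{for all }j<k.
\]

\emph{Step 1: the domain is half-shattered with probability at least
$\frac13$.} Given signs $\sigma$, define $h_\sigma\in\cH$ level by
level. Call $x\in L_k$ \emph{blocked} if it lies in
$B_{j,k}(h_\sigma|_{L_{\le j}})$ for some $j<k$. Put $h_\sigma(x)=0$ if
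$x$ is blocked, and $h_\sigma(x)=(1+\sigma_x)/2$ otherwise. Whether $x$
is blocked does not depend on $\sigma_x$, so
\[
\E_\sigma[\sigma_x(2h_\sigma(x)-1)]
=1-\Prob_\sigma(x\text{ is blocked}).
\]
The restriction of $h_\sigma$ to $L_{\le k-1}$ does not depend on the
random subsets of $L_k$. Averaged over the construction, each point is
therefore blocked with probability at most
$\sum_{i\ge1}4^{-i}=\frac13$. By Markov's inequality,
$\sum_xw(x)\Prob_\sigma(x\text{ is blocked})\le KM/2$ with probability
at least $\frac13$.

\emph{Step 2: a large set avoids few of the random sets.} Fix $j<k$,
and put $i=k-j$ and $t=2\cdot16^i$. A given subset of $L_k$ of size at
least $4^{-i}|L_k|$ is disjoint from $B_{j,k}(u)$ for $t$ given
distinct patterns $u$ with probability at most
\[
\exp(-t\,16^{-i}|L_k|)=e^{-2|L_k|}.
\]
There are at most $2^{|L_k|}$ subsets. There are also at most
$2^{|L_k|}$ choices of the patterns, because
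$t|L_{\le j}|\le4^{1-i}|L_k|\le|L_k|$. Summing over $j<k$, the
probability that any such configuration exists is at most
$K^2(4/e^2)^{64K}<\frac13$. Fix a construction in which none exists and
the domain is half-shattered.

\emph{Step 3: every shattered set $S$ has cost at most $2M$.} A set of
fewer than $4K$ points costs at most $4K64^{K-1}=M/16$. So assume
$|S|\ge4K$, and let $j$ be the first index with
$|S\cap L_{\le j}|\ge4K$. The levels before $j$ contribute at most
$M/16$ to $w(S)$, and level $j$ contributes at most $M$.

Let $k>j$. Each labeling of $S\cap L_{\le j}$ extends to some
$h\in\cH$ that equals $1$ on $S\cap L_k$. Thus $S\cap L_k$ is disjoint
from $B_{j,k}(u)$ for at least $2^{4K}\ge2\cdot16^{k-j}$ distinct
patterns $u$. By Step~2, its cost is below $4^{-(k-j)}M$. Altogether,
$w(S)\le M/16+M+M/3<2M$.

\emph{Step 4: conclusion.} The VC dimension is at most
$|L_{\le K}|\le2M\le d$. Add points of cost $1$, with unrestricted
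labels, until it equals $d$. By the choice of $K$ we have $d\le256M$
and $K\ge c\ln d$. The enlarged class has $V\le2M+d\le258M$. It still
half-shatters $L_{\le K}$, whose cost is $KM\ge cV\ln d$. Apply
Lemma~\ref{lem:cube}.
\end{proof}

The quantity $\Phi$ detects such half-shattered sets. For proper
learners it leaves no gap.

\begin{theorem}[Exact rate of proper learning]
\label{thm:proper}
For every class, every channel and $n\ge v_1\ell$, the infimum of the
$\eps$ for which a proper learner is $(\eps,\delta)$-PAC from $n$
samples lies in $[c\rho_n,C\rho_n]$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:ub} gives the upper bound. Theorem~\ref{thm:lb} and
$n\ge v_1\ell$ give $\eps\ge c\sqrt{v_1\ell/n}$. It remains to prove
$\eps\ge c\Phi(n)/n$. We use the Khintchine--Kahane inequality
$\E\|\sum_i\sigma_iz_i\|^2\le2(\E\|\sum_i\sigma_iz_i\|)^2$, which holds
in every normed space~\cite{latala}.

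Take a list of cost at most $n$ and value at least $\Phi(n)/2$, and
repeat each entry $128$ times. A sum of $128$ signs is distributed as a
uniform sign times an independent modulus of mean at least $8$. By
Jensen's inequality, the new list $x_1,\dots,x_k$ has value
$\Lambda\ge4\Phi(n)$. Its cost is at most $N=128n$.

Given $\sigma$, draw an example as follows. With probability
$w(x_i)/N$, select index $i$ and set $(X,Y)=(x_i,(1+\sigma_i)/2)$. With
the remaining probability, set $X=x_1$ and let $Y$ be a fair coin. Then
\[
R(h)=\E Y-\frac{f_\sigma(h)}N,\qquad
f_\sigma(h)=\sum_i\sigma_iw(x_i)h(x_i).
\]
Generate the censoring as in Lemma~\ref{lem:erase}. Let $J$ be the set
of indices $i$ selected in some draw with $U\le a(x_i)$. It is
independent of $\sigma$, and $\Prob(i\in J)\le n/N$, so its expected
cost is at most $n$. Given $J$, the signs in $J$ and the sample, the
remaining signs are uniform. They contribute zero to
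$\E f_\sigma(\hat h)$. Lemma~\ref{lem:phi}(i) now gives
$\E f_\sigma(\hat h)\le3\Phi(n)\le3\Lambda/4$.

Let $\mathcal E=\max_hf_\sigma(h)-f_\sigma(\hat h)$, so that
$\E\mathcal E\ge\Lambda/4$. Since the learner is proper,
\[
0\le\mathcal E\le\max_{h,h'\in\cH}|f_\sigma(h)-f_\sigma(h')|.
\]
The right side is the norm of a Rademacher sum and has mean $2\Lambda$.
Hence $\E\mathcal E^2\le8\Lambda^2$. The Paley--Zygmund inequality
gives $\Prob(\mathcal E>\Lambda/8)\ge1/512>\delta$. For some fixed
$\sigma$, the excess risk $\mathcal E/N$ therefore exceeds
$\Phi(n)/(256n)$ with probability greater than $\delta$.
\end{proof}

\subsection{Resolution of the DCD Conjecture}
\label{sec:dcd}

For a feature-independent channel, Lemma~\ref{lem:erase}(iii) and the
definition of $q(W)$ give
\begin{equation}
\mu:=\max\{q(W),\eta(W)\}\le a.
\label{eq:mu}
\end{equation}
Hence $\bar V=d/a\le\DCD$, and fast-label ERM achieves the conjectured
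rate at every label prior, with no logarithms. A better rate is
possible when $\eta(W)\gg q(W)$, because the fast label must then be
rare.

\begin{theorem}[Sharp rate in the unbalanced regime]
\label{thm:dcd}
Consider known feature-independent channels.

(i) There is a learner that is $(\eps,\delta)$-PAC under every
distribution with $H(Y\mid X)>0$ once
\[
n\ge C\Bigl(\frac{q(W)}{\mu^2\eps^2}+\frac1{\mu\eps}\Bigr)(d+\ell).
\]

(ii) Let $d\ge2$, $0<q\le\eta\le1$ and $\eps\le q/(256\eta)$. For every
class of VC dimension $d$, the minimax sample complexity over the
instances with $q(W)\le q$ and $\eta(W)\ge\eta$ is
\[
\Theta\Bigl(\frac q\eta\cdot\frac{d+\ln(1/\delta)}{\eta\,\eps^2}\Bigr).
\]
\end{theorem}

\begin{proof}
(i) We use \cite[Theorem~1]{mqz}. For a class of VC dimension $d$ with
optimal risk $L^*$, it provides a possibly improper learner, not given
$L^*$, whose excess risk from $m$ fully labeled examples is at most
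\[
C\bigl(\sqrt{L^*(d+\ell)/m}+(d+\ell)/m\bigr)
\]
with probability at least $1-\delta$.

By symmetry let the fast label be $1$. Then
$\pi:=\Prob(Y=1)\le q(W)/a$. Keep each observation with $F=1$, and keep
each other observation independently with probability $\beta=a/(2-a)$.
The overall probability $r$ of keeping an observation satisfies
$a/2\le\beta\le r\le a+\beta\le3\beta$. Given their number, the kept
pairs $(X,F)$ are i.i.d.\ from a law $Q$. Since $a(1+\beta)=2\beta$,
every classifier $h$ satisfies
\begin{align*}
rR_Q(h)&=\E[ap(1-h)+\beta(1-ap)h]\\
&=a\pi+\beta\,\E[(1-2p)h]=a\pi+\beta(R(h)-\pi).
\end{align*}
So differences in $R$ equal differences in $R_Q$ multiplied by
$r/\beta\in[1,3]$. Moreover, the constant $0$ has $Q$-risk
$a\pi/r\le2\pi$.

Run the learner of~\cite{mqz} on the kept pairs with the class
$\cH\cup\{0\}$, which has VC dimension at most $d+1$. By Chernoff's
bound, at least $na/4$ pairs are kept, except with probability
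$e^{-na/16}\le\delta/2$. With probability at least $1-\delta$, the
excess risk is then at most
\[
C\Bigl(\sqrt{\frac{q(W)(d+\ell)}{a^2n}}+\frac{d+\ell}{an}\Bigr).
\]
Now apply \eqref{eq:mu}.

(ii) The upper bound follows from (i), since $\eps\le q/\eta$. For the
lower bound take $a_0=0$, $a_1=a=\min\{1,4\eta\}$ and
$\lambda=q/a\in[q/(4\eta),1]$. Apply Remark~\ref{rem:dilute} with
$|S|=d-1$ and with $S'$ a single point whose label is always $0$. Every
instance has $q(W)\le\lambda a=q$. All conditional label entropy lies
on $S$, so Lemma~\ref{lem:erase}(iii) gives $\eta(W)\ge a/4=\eta$ if
$a<1$. If $a=1$, then $A=Y$ and $\eta(W)=1$. The instances are thus
admissible, and they require
\[
n\ge c\,\frac{\lambda(d-1+\ell)}{a\eps^2}
\ge c'\,\frac{q(d+\ell)}{\eta^2\eps^2}.\qedhere
\]
\end{proof}

For general channels the conjecture fails, and it does so inside the
regime $\eta(W)\gg q(W)$.

\begin{proposition}[Failure for feature-dependent delays]
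\label{prop:false}
Let $d\ge3$ and $0<\alpha\le q\le\frac12$. There are a channel and two
distributions with $\eta(W)=1$ and $q(W)\in[q/2,q]$ on which every
$(\eps,\delta)$-PAC learner with $\eps<\frac12$ needs $n\ge1/\alpha$.
\end{proposition}

\begin{proof}
Give three shattered points masses $q$, $\frac12-q$ and $\frac12$. The
first has a fair label, the second has label $0$, and both have
$(a_0,a_1)=(0,1)$. The third has $a_0=a_1=\alpha$ and a deterministic
label, which differs between the two distributions. Only the first
point carries entropy, and there $A=Y$. So $\eta(W)=1$ and
$q(W)=(q+\alpha)/2$. A PAC learner must identify the third label. The
sample laws are within $n\alpha/2$ in total variation, which forces
$n\alpha/2\ge1-2\delta\ge\frac12$.
\end{proof}

\subsection{Unknown Delay Channels}
\label{sec:unknown}

We now withhold $(a_0,a_1)$ from the learner. Some condition is then
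needed: if $p$ is constant, the data determine only $a_1p$ and
$a_0(1-p)$, which need not reveal the majority label. We assume that
both labels can arrive and that some hypothesis is correlated with the
label. For $0<a_-\le a_+\le1$ and $0<\kappa\le\frac14$, let
$\mathcal U$ consist of the instances with a feature-independent
channel such that
\[
\max_ya_y\ge a_+,\quad\min_ya_y\ge a_-,\quad
\sup_{h\in\cH}|\Cov(h(X),Y)|\ge\kappa.
\]

\begin{theorem}[Price of an unknown channel]
\label{thm:unknown}
Let $\eps\le\kappa$ and
\[
n_0=\frac d{a_+\eps^2}+\frac{\ln(1/\delta)}{a_-\kappa^2\eps^2}.
\]
A proper learner that is given only $\cH$ is $(\eps,\delta)$-PAC on
$\mathcal U$ from $Cn_0$ samples. If $d\ge3$, $a_+\le\frac14$ and
$\kappa\le1/128$, every learner needs $cn_0$ samples on $\mathcal U$.
\end{theorem}

For a given instance we may take $a_+=\max_ya_y$. By \eqref{eq:mu}, the
first term is then at most $\DCD/\eps^2$. The second term does not
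involve $d$.

\begin{proof}[Proof of the upper bound]
Let $F_y=\one\{A=1,Y=y\}$. Split the sample into three parts of size
$m$, and use one part for each of the following steps.
\begin{enumerate}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item For $y=0,1$, choose $g_y\in\cH$ with the largest absolute
empirical covariance with $F_y$.
\item Choose $\hat\theta\in\mathbb R^2$ to minimize
\[
\max_{g\in\{1,g_0,g_1\}}\bigl|P_m[(\theta_0F_0+\theta_1F_1-1)g]\bigr|.
\]
\item Choose $y$ with the smaller $\hat\theta_y$. Maximize
$P_m[\hat Th]$ over $\cH$, where $\hat T=(2y-1)(2\hat\theta_yF_y-1)$.
\end{enumerate}
Fix a label $y$ with $a_y\ge a_+/2$. Apply Lemmas~\ref{lem:phi}
and~\ref{lem:dev} to the class $\cH\cup\{0,1\}$ with constant cost
$1/a_y$ and $G=F_y$. With probability at least $1-\delta/2$, on the
first and third parts, for all such $y$ and all $h$ in this class,
\begin{equation}
|(P_m-P)[hF_y/a_y]|\le\tfrac\eps{16},\quad
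|(P_m-P)h|\le\tfrac\eps{16}.
\label{eq:unif}
\end{equation}
The empirical covariance of $h$ and $F_y/a_y$ is then within
$\eps/4\le\kappa/4$ of $(2y-1)\Cov(h(X),Y)$. So one of $g_0,g_1$, say
$g^*$, satisfies $|\Cov(g^*(X),Y)|\ge\kappa/2$.

Put $\tau=\kappa\eps/200$. Condition on the first part. By Bernstein's
inequality, with probability at least $1-\delta/2$, the nine averages
$P_mg$ and $P_m[gF_y/a_y]$ in step~2 are within $\tau$ of their means.
The objective at $\theta_y=1/a_y$ is then at most $3\tau$, and so is
the objective at $\hat\theta$. Let $r_y=a_y\hat\theta_y-1$. Subtracting
the two residuals and passing to population means gives
\[
\bigl|r_0\E[g(1-Y)]+r_1\E[gY]\bigr|\le6\tau+2\tau\|r\|_\infty
\]
for $g\in\{1,g^*\}$. The coefficient matrix has entries in $[0,1]$ and
determinant $\Cov(g^*(X),Y)$, so its inverse has $\ell_\infty$ operator
norm at most $4/\kappa$. Thus
$\|r\|_\infty\le0.12\eps+0.04\|r\|_\infty$, that is,
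$\|r\|_\infty\le\eps/8$.

The label chosen in step~3 therefore has $a_y\ge\frac79a_+$, so
\eqref{eq:unif} applies to it. It gives
$|(P_m-P)[\hat Th]|\le\eps/4$ for all $h\in\cH$. For fixed
$\hat\theta$, the conditional mean of $\hat T$ given $X$ is within
$2|r_y|\le\eps/4$ of $2p(X)-1$. The excess risk is at most $3\eps/4$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $x_1,\dots,x_d$ be shattered, and give $x_1$ and $x_2$ mass
$\frac14$ each. The covariances of their indicators with $Y$ differ by
$(p(x_1)-p(x_2))/4$. The covariance condition thus holds whenever
$p(x_1)-p(x_2)\ge8\kappa$. For the first term of $n_0$, take
$p(x_1)=1$, $p(x_2)=0$ and $a_0=a_1=a_+$. Apply
Remark~\ref{rem:dilute} to the other points with $\lambda=\frac12$.

For the second term, give $x_3$ mass $\frac12$. Put $t=\frac12-2\eps$
and $\gamma=(1-t)/t\in[1,1+9\eps]$. Define two members of $\mathcal U$
on $(x_1,x_2,x_3)$ by
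\begin{align*}
P:&\ \ p=(t+4\kappa,\,t-4\kappa,\,t),&(a_0,a_1)&=(a_-,\gamma a_+),\\
P':&\ \ p'=\gamma p,&(a'_0,a'_1)&=(\gamma a_-,a_+).
\end{align*}
At each point, the probability of seeing label $1$ is the same under
both. The probabilities of seeing label $0$ are $a_-(1-p)$ and
$\gamma a_-(1-\gamma p)$. They agree at $p=t$, so they differ by at
most $4\kappa a_-(\gamma^2-1)\le Ca_-\kappa\eps$. The censoring
probabilities differ by the same amount.

Under $P'$, at each point, label $0$ is seen with probability at least
$a_-/4$ and censoring has probability at least $\frac12$. Hence
\[
\KL(P_Z\|P'_Z)\le\chi^2(P_Z\|P'_Z)\le Ca_-\kappa^2\eps^2.
\]
The optimal predictions at $x_3$ are opposite, and the wrong one costs
$2\eps$. Inequality \eqref{eq:bh} completes the proof.
\end{proof}

\section{Discussion and Open Questions}

The difficulty of learning from censored labels depends on how the slow
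points sit inside the shattered sets of the class. The shattering cost
measures this within a factor $\log d$, and that factor is attained.
The DCD is an upper bound when the delay depends only on the label, and
in the unbalanced regime it overstates the complexity by the factor
$\eta/q$.

Three questions remain. First, our constant-factor characterization for
all classes and channels is for proper learners. Theorems~\ref{thm:lb}
and~\ref{thm:ub} show that improper learners save at most a factor
$O(\log 2d)$ in samples. Can they save an unbounded factor? Second,
which quantity gives the sharp rate under a Massart margin when the
channel depends on the features? Third, which families of unknown
feature-dependent channels can be handled at an additive cost, as in
Theorem~\ref{thm:unknown}?

\end{document}
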